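# The exact document length for LDA with random topics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how long the documents of a Latent Dirichlet Allocation (LDA) corpus must be for random topics to be identifiable. Let $K$ topics over $m\ge2$ words be drawn from a Dirichlet distribution, or from any other positive density. Assume that $K$ and the Dirichlet parameters of the admixture are known. Then the distribution of documents of length $\ell$ determines the topics almost surely if and only if either $\ell\ge3$ and $\binom{m+\ell-1}{\ell}\ge K(m-1)+2$, or the admixture prior is symmetric and $\ell\ge K$.

The main step is an analogue of the Alexander–Hirschowitz theorem for critical points. In every degree at least three, general critical points impose the expected number of conditions on a polynomial, with no exceptional cases. This also proves a conjecture of Edidin and Katz on multisymmetric polynomials.

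## 1 Introduction

We ask how many words a document must contain for the topics of an LDA model [6] to be identifiable. We study the original form of the model, in which the topics are themselves random.

Two generative models are involved. Both have $K$ topics $p_1,\dots,p_K$, which are distributions over $m$ words. Under LDA, each document draws a vector of proportions from $\mathrm{Dir}(\alpha_1,\dots,\alpha_K)$, and then draws $\ell$ independent words from the corresponding blend of topics. Under the single-topic model, each document draws one topic and takes all its words from it.

Chierichetti, Panconesi and Vattani [10] showed that, for a known symmetric prior, the two models have the same identifiable sets of topics. They deduced that length $K$ suffices. They proved it necessary for adversarial topics, and for random topics when $m=2$. The threshold for random topics over three or more words was left undetermined. We find it for every vocabulary and every Dirichlet prior.

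**Theorem 1.** *Let $m\ge2$ and $K,\ell\ge1$. Let $K$ and $\alpha_1,\dots,\alpha_K>0$ be known, and let the topics have a positive joint density. The topics are identifiable from LDA documents of length $\ell$ with probability one if and only if at least one of the following holds:*

*(i) $\ell\ge3$ and $K(m-1)<\binom{m+\ell-1}{\ell}-1$;*

*(ii) $\alpha_1=\dots=\alpha_K$ and $\ell\ge K$.*

For example, a thousand topics with a symmetric prior need documents of length $1000$ when $m=2$, and of length $62$ when $m=3$. For $m\ge3$, three-word documents suffice exactly when $K<(m^2+4m+6)/6$.

The inequality in (i) says that there are more equations than unknowns. That this count suffices is not automatic. It is false for $\ell=2$, and its analogue for unknown weights has sporadic counterexamples [9]. We reduce it to a question about polynomials with prescribed critical points, which we answer by degeneration. When equations and unknowns are equal in number and $m\ge3$, a parity argument produces a second solution.

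Our results concern the exact distribution of documents. We make no claim about sample size or running time.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the theorem on critical points and derives the "if" part of Theorem 1. Section 5 proves the "only if" part. Sections 6 and 7 prove the theorem on critical points, with a few small cases in Appendix A. Section 8 gives two further consequences.

## 2 Related Work

Provable algorithms for LDA usually assume anchor words [4] or linearly independent topics [3]. Either assumption forces $K\le m$. For arbitrary topics and unknown weights, the single-topic model needs length $2K-1$ [15, 16]. The reduction between the two models is in [10] for symmetric priors, and in Do et al. [11] for general ones.

Generic identifiability is usually obtained from the uniqueness of tensor decompositions [2]. The sharpest result of this kind is due to Chiantini, Ottaviani and Vannieuwenhoven [9]. Combined with the reduction, it gives identifiability when $\ell\ge3$ and $Km<\binom{m+\ell-1}{\ell}$, with three exceptions. It does not need the relative weights of the topics. Galuppi and Mella [13] settled the case of equality.

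Theorem 1 closes the remaining gap, a factor of about $m/(m-1)$ in $K$. Tensor uniqueness cannot do so: once $Km>\binom{m+\ell-1}{\ell}$, the single-topic tensor has a continuum of decompositions into $K$ terms.

The equal-weight problem also arises in algebra. Bik et al. [5] introduced monic secant varieties and noted the parameter-count lower bound on the generic monic rank of forms. Edidin and Katz [12, Conjecture IV.5] conjectured, from computations, that the parameter count decides when moments of order at most three determine a general point set up to finitely many choices. Corollary 16 settles both questions.

Several of our tools are borrowed. Lemma 4 is a form of Terracini's lemma. The passage from isolated tangency to uniqueness follows an idea of Chiantini and Ciliberto [8]. Section 6 adapts the differential Horace method of Alexander and Hirschowitz [1]. It also follows Brambilla and Ottaviani [7] in treating cubics through a subspace of codimension larger than one.

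## 3 Preliminaries

### 3.1 Notation

Put $n=m-1$ and $\theta_i=\alpha_i/\sum_k\alpha_k$. We drop the last coordinate of a topic and view it as a point of a full-dimensional simplex in $\mathbf R^n$.

Let $P_\ell$ be the space of complex polynomials in $n$ variables with degree at most $\ell$ and zero constant term. Its dimension is
$$N=N(n,\ell)=\binom{n+\ell}{\ell}-1 .$$
We write $f_{[i]}$ for the homogeneous part of degree $i$ of $f$. Dot products are bilinear. A *general* point of an irreducible variety is a point of a suitable nonempty Zariski-open subset. A property of general points of $\mathbf C^k$ holds almost everywhere on $\mathbf R^k$.

For $p\in(\mathbf C^n)^K$, define a measure $G_p$ and a linear functional $\Phi(p)$ on $P_\ell$ by
$$G_p=\sum_i\theta_i\delta_{p_i},\qquad \Phi(p)(f)=\sum_i\theta_if(p_i).$$
We call $q$ a *twin* of $p$ if $\Phi(q)=\Phi(p)$ and $G_q\ne G_p$. A tuple of topics $p$ is *identifiable* if every tuple of topics $q$ with the same document distribution has $G_q=G_p$.

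### 3.2 Three useful facts

**Theorem 2** ([10, Corollary 6], [11, Theorem 1]). *Given $\sum_k\alpha_k$, the LDA distribution on documents of length $\ell$ and the single-topic distribution with weights $\theta$ determine each other.*

The single-topic probabilities are the $G_p$-integrals of a spanning set of the polynomials of degree at most $\ell$. So $p$ is identifiable exactly when it has no twin in the simplex.

**Theorem 3** (Alexander–Hirschowitz [1, 7]). *Let $\ell\ge3$. The forms of degree $\ell$ in $n$ variables whose gradient vanishes at $k$ general points form a space of dimension $\max\{0,\binom{n+\ell-1}{\ell}-kn\}$. The only exceptions are $(n,\ell,k)=(5,3,7),(3,4,5),(4,4,9),(5,4,14)$, where the dimension is one.*

Next, let $E$ be a finite-dimensional space of polynomial maps $\mathbf C^j\to\mathbf C^c$, with $j\ge c$. For $\xi=(\xi_1,\dots,\xi_s)$, let $E(\xi)$ consist of the maps that vanish at every $\xi_i$. Let $e$ be the minimum of $\dim E(\xi)$.

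The pairs $(\sigma,\xi)$ with $\sigma\in E(\xi)$ and $\dim E(\xi)=e$ form a vector bundle $\mathcal I$, which is irreducible of dimension $sj+e$. Permuting the points preserves $\mathcal I$. So whatever holds for a general pair at one index holds at every index.

**Lemma 4.** *If $e>0$, one of the following holds for a general pair $(\sigma,\xi)\in\mathcal I$.*

*(a) $e=\dim E-sc$, the projection $\mathcal I\to E$ is dominant, and $d\sigma(\xi_i)$ is onto for every $i$.*

*(b) The zero set of $\sigma$ has dimension greater than $j-c$ at every $\xi_i$.*

*Proof.* Suppose (b) fails. By symmetry the zero set has dimension at most $j-c$ at every $\xi_i$. So the general fiber of $\mathcal I\to E$ has dimension at most $s(j-c)$, and the image has dimension at least $e+sc\ge\dim E$. This gives the first two claims of (a).

By generic smoothness, every $\sigma'\in E$ lifts to a tangent vector $(\sigma',\xi')$ of $\mathcal I$. It satisfies $\sigma'(\xi_i)+d\sigma(\xi_i)\xi_i'=0$. The $sc$ conditions are independent, so $\sigma'(\xi_i)$ is arbitrary. Hence $d\sigma(\xi_i)$ is onto. □

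## 4 From Topics to Critical Points

The image of $d\Phi(p)$ is annihilated exactly by the polynomials that are critical at every $p_i$. We study these polynomials, allowing some of the points to lie at infinity.

**Definition 5.** A *configuration* is a list of $K$ points of two kinds. A *finite point* $p\in\mathbf C^n$ imposes the conditions $\nabla f(p)=0$. A *point at infinity* $z\in\mathbf C^n\setminus\{0\}$ imposes $\nabla f_{[\ell]}(z)=0$. Let $L\subseteq P_\ell$ be the space of solutions.

The configuration is *full* if $L=0$. It is *regular* if $\dim L=N-Kn$ and some $f\in L$ has nonsingular Hessian at one of the finite points.

**Observation 6.** *If some configuration of $K$ points is full, or regular, then so is a general finite configuration $p$. In the regular case, a general pair $(f,p)$ with $f\in L(p)$ has $f$ general in $P_\ell$, with nonsingular Hessian at every $p_i$.*

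*Proof.* As $\varepsilon\to0$ we have $\varepsilon^{\ell-1}\nabla f(z/\varepsilon)\to\nabla f_{[\ell]}(z)$. Maximal rank of the conditions persists under small perturbations, and the kernel then varies continuously. So we may assume that all points are finite. Both properties are Zariski-open among finite configurations. For the last claim, apply Lemma 4 to the space of gradients; a nonsingular Hessian excludes (b). □

Here is our main technical result.

**Theorem 7.** *Let $\ell\ge3$ and $n,K\ge1$. A general configuration of $K$ finite points is regular if $Kn<N$, and full if $Kn\ge N$.*

It is enough to prove regularity for $K=\lceil N/n\rceil-1$ and fullness for $K=\lceil N/n\rceil$. We do so in Sections 6 and 7. First we show why regularity gives uniqueness.

**Lemma 8.** *Let $\ell\ge3$. If a general configuration of $K$ finite points is regular, then a general $p\in(\mathbf C^n)^K$ has no twin.*

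*Proof.* Let $\Omega$ be the dense open set of tuples of distinct points for which $\dim L=N-Kn$ and some member of $L$ has nonsingular Hessian at all $K$ points. On $\Omega$ the map $\Phi$ is an immersion. So the closure $Y$ of its image has dimension $Kn$, while $\Phi(\Omega^c)$ has smaller dimension. For general $p$, therefore, $\Phi(p)$ is a smooth point of $Y$ and its whole fiber lies in $\Omega$.

Suppose such a $p$ has a twin $q$. Near each of them, $\Phi$ is a local biholomorphism onto $Y$. So every $p'$ near $p$ has a twin $q(p')$ that depends holomorphically on $p'$. Moreover $L(q(p'))=L(p')$, since both are the annihilator of the same tangent space of $Y$.

Take a member of $L(p)$ with nonsingular Hessians. By the implicit function theorem, every nearby $f\in P_\ell$ has a tuple $p(f)$ of critical points near $p$. The points of $q(p(f))$ are then critical points of $f$ as well.

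We now use monodromy. The pairs $(f,c)$ with $\nabla f(c)=0$ form a vector bundle of dimension $N$. So over a dense Zariski-open subset of $P_\ell$, the critical points form a finite unramified covering.

Any two distinct points impose $2n$ independent conditions. To see this, move them to $0$ and $e_1$, use $x_1^2,x_1^2x_2,\dots,x_1^2x_n$, and then exchange their roles. Hence the triples $(f,c,c')$, with $c\ne c'$ both critical, form an irreducible variety. The monodromy group of the covering is therefore doubly transitive.

Let $c_1(f),\dots,c_\mu(f)$ be the sheets over a small ball on which $p(f)$ is defined. On this ball,
$$G_{p(f)}-G_{q(p(f))}=\sum_a\gamma_a\delta_{c_a(f)}$$
for a constant vector $\gamma\ne0$. Twins have the same mass and the same mean, so
$$\sum_a\gamma_a=0,\qquad\sum_a\gamma_ac_a(f)\equiv0 .$$
By analytic continuation, the vectors satisfying these two conditions form a subspace invariant under monodromy. A doubly transitive group acts irreducibly on the vectors of sum zero. So the subspace contains $(1,-1,0,\dots,0)$, which says that $c_1(f)=c_2(f)$. This is a contradiction. □

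**Corollary 9 (LDA Identifiability).** *Under (i) or (ii) of Theorem 1, the topics are identifiable with probability one.*

*Proof.* Under (i), apply Theorem 7 and Lemma 8. Under (ii), we use Newton's identities as in [10]. The functional $\Phi(p)$ gives the first $K$ power sums of the numbers $u\cdot p_i$, for every $u$. These give the polynomial $\prod_i(t-u\cdot p_i)$, and its linear factors give the topics. □

## 5 Topic Unidentifiability

This section does not use Theorem 7.

**Lemma 10.** *If $Kn>N$, or if $\ell=2$ and $K\ge3$, then almost every tuple of topics has a continuum of twins in the simplex.*

*Proof.* If $Kn>N$, then $d\Phi$ has rank less than $Kn$ everywhere. Its rank is locally constant near almost every $p$, so the fiber through $p$ contains a curve. Only finitely many tuples $q$ have $G_q=G_p$.

Now let $\ell=2$. Let $\bar p=\sum\theta_ip_i$, and let $M$ be the matrix with columns $\sqrt{\theta_i}(p_i-\bar p)$. Its rows are orthogonal to $\sqrt\theta$, and $\Phi(p)$ is determined by $\bar p$ and $MM^T$. If $K\ge3$ and $M\ne0$, small rotations of $\sqrt\theta^{\perp}$ change $M$ and preserve $MM^T$. □

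**Lemma 11.** *In each of the following cases, a set of topic tuples of positive measure has twins in the simplex:*

*(a) $\ell\ge3$, $Kn=N$ and $n\ge2$;*

*(b) $n=1$, $K=\ell$ and $\theta$ is not uniform;*

*(c) $K=\ell=2$ and $\theta$ is not uniform.*

*Proof.* Invertible affine maps of $\mathbf R^n$ preserve twins, and can shrink any bounded set into the simplex. So it suffices to find a positive-measure set of real tuples with real twins.

(a) We may assume that $\Phi:\mathbf R^N\to\mathbf R^N$ is dominant, since otherwise the first argument of Lemma 10 applies. The map is proper, because $\sum\theta_i|p_i|^2$ is a linear function of $\Phi(p)$.

Let $D$ be the set of tuples with a repeated point. It has codimension $n\ge2$. So $\Phi(D)$ is a closed semialgebraic set of codimension at least two, and its complement $\Omega$ is connected.

The group $H$ of weight-preserving permutations acts freely on $\Phi^{-1}(\Omega)$. We obtain a proper smooth map $\Phi^{-1}(\Omega)/H\to\Omega$ between $N$-manifolds. It misses all points with a negative second moment, so its degree modulo two is zero. Every regular value therefore has an even number of preimages. For almost every $p$, the point $\Phi(p)$ is a regular value in $\Omega$, and so $p$ has a twin.

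(b) Say $\theta_1\ne\theta_2$. Write $p_1=c+\theta_2t$, $p_2=c-\theta_1t$ and $u=(c,p_3,\dots,p_K)$. For a constant $C>0$,
$$\Phi(u,t)(f)=(\theta_1+\theta_2)f(c)+\sum_{i\ge3}\theta_if(p_i)+Ct^2f''(c)+O(t^3).$$
Fix $u$ with distinct entries. By Hermite interpolation, $f'(c),f'(p_3),\dots,f'(p_K),f''(c)$ form a basis of $P_\ell^*$. The first $K-1$ coordinates of $\Phi$ in this basis, together with $t$, are local coordinates near $(u,0)$.

With the first $K-1$ coordinates held fixed, the last coordinate of $\Phi$ has a nondegenerate minimum at $t=0$. So each small $t\ne0$ has a partner of opposite sign with the same image. The partner reverses the order of the weights $\theta_1,\theta_2$ on the line, so it is a twin.

(c) Reflect both points through their weighted mean. □

Lemmas 10 and 11 cover every case in which (i) and (ii) both fail. This proves the "only if" part of Theorem 1.

## 6 Identifiability with Documents of Length Three

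We prove Theorem 7 for $\ell=3$, by induction from $j=n-2$ to $n$. For $n=1$ the theorem holds in every degree, since it prescribes $K$ roots of $f'$. The cases $n=2,3$ are in Lemma 18. From now on $n\ge4$, and we use coordinates $(x,y)\in\mathbf C^j\times\mathbf C^2$.

We will place $s$ points on the subspace $y=0$. The derivatives along this subspace are handled by induction. The two normal derivatives are handled by the next lemma.

**Lemma 12.** *Let $E$ be a $w$-dimensional space of maps $\mathbf C^j\to\mathbf C^2$ of degree at most two. Suppose that its members with linearly dependent components form a set of dimension at most $b$. Let $s\ge j+1$, and suppose that $b\le s$ or $b+s<w$. For $s$ general points $\xi$, we have $E(\xi)=0$ if $w\le2s$, and Lemma 4(a) holds if $w>2s$.*

*Proof.* It suffices to exclude Lemma 4(b) when $e>0$. In that case the greatest common divisor of the two components of $\sigma$ vanishes at every $\xi_i$. These points lie on no hyperplane. So the divisor has degree two, and the components are dependent.

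It follows that $sj+e\le b+s(j-1)$, that is, $e\le b-s$. This contradicts $e\ge\max\{1,w-2s\}$. □

### 6.1 An auxiliary space

Take four general points $\eta_1,\dots,\eta_4$ in the $y$-plane, and place the origin at a fifth general point. By the case $n=2$, the cubics that are critical at the $\eta_i$ and vanish at $0$ are the multiples of one cubic $\varphi$. Its Hessian is nonsingular at each $\eta_i$. Let $\psi=0$ be the smooth conic through the five points.

The linear forms $\varphi_{[1]}$ and $\psi_{[1]}$ are independent. Otherwise, the origin being general, $\varphi$ would be constant along a general conic through the $\eta_i$. It would then equal $\varphi(\eta_1)$ everywhere.

Partition $\{1,\dots,j\}$ into sets $A,B,F$, and put
$$h=|B|,\qquad t=|A\cup B|,\qquad v=|F|\ge1 .$$
For $k\in A\cup B$, choose a general point $\lambda_k$ on the conic, and a nonzero linear form $\omega_k$ vanishing at $\lambda_k$. By generality:

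- the forms $\varphi_{[1]}$, $\psi_{[1]}$ and the $\omega_k$ are pairwise independent;
- $\omega_k(\eta_1)\ne0$;
- $\nabla\psi(\lambda_k)$ is independent of $\nabla\varphi(\lambda_k)$, and also of $\nabla\omega_k$.

Expanding in $x$ shows that the cubics that vanish on $y=0$ and are critical at the four points $(0,\eta_i)$ are exactly
$$f=c\,\varphi(y)+\psi(y)\sum_ka_kx_k+\sum_{k,l}Q_{kl}(y)\,x_kx_l, \tag{1}$$
where the $Q_{kl}=Q_{lk}$ are linear forms. Let $W$ consist of those cubics (1) that are critical at $(e_k,\lambda_k)$ for every $k\in A$, and that satisfy
$$Q_{kk}=0,\qquad Q_{kl}(\lambda_k)=0\ \text{ for all } l\qquad(k\in B). \tag{2}$$

**Lemma 13.** *The space $W$ has dimension $w=1+h+nv$. The map $f\mapsto\nabla_yf(x,0)$ is injective on $W$. In its image, the maps with dependent components form a set of dimension at most $b=h+v(v+3)/2$. If $h\le v$, some member of $W$ has nonsingular Hessian at $(0,\eta_1)$.*

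*Proof.* Since $\psi(\lambda_k)=0$, the conditions at $(e_k,\lambda_k)$ for $k\in A$ read
$$Q_{kl}(\lambda_k)=0\ \text{ for all }l,\qquad c\nabla\varphi(\lambda_k)+a_k\nabla\psi(\lambda_k)+\nabla Q_{kk}=0 .$$
Thus $Q_{kk}=\gamma_k\omega_k$. The vector equation determines $a_k$ and $\gamma_k$ from $c$, and $\gamma_k\ne0$ when $c\ne0$. For distinct $k,l\in A\cup B$, the form $Q_{kl}$ vanishes at two independent vectors, so it is zero.

The free parameters are therefore:

- the scalar $c$;
- the scalars $a_k$ for $k\in B\cup F$;
- a multiple $Q_{kl}$ of $\omega_k$ for each $k\in A\cup B$ and $l\in F$;
- an arbitrary linear form $Q_{kl}$ for each $k\le l$ in $F$.

Their number is $1+(h+v)+tv+v(v+1)=1+h+nv$.

The map $\nabla_yf(x,0)$ records the forms $c\varphi_{[1]}$, $a_k\psi_{[1]}$ and $Q_{kl}$, so it determines $f$. Its components are dependent exactly when all these forms are multiples of a single form $\omega$.

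For fixed $\omega$, the block $F\times F$ contributes $v(v+1)/2$ parameters. The other free parameters vanish unless $\omega$ is proportional to $\varphi_{[1]}$, $\psi_{[1]}$ or some $\omega_k$. These three cases add at most $1$, $h+v$ and $v$ parameters respectively. Letting $\omega$ vary over the remaining directions adds one. This gives the bound $b$.

Finally, take $c=1$ and $Q_{kl}=0$ on $A\times F$. The Hessian at $(0,\eta_1)$ is
$$\begin{pmatrix}2Q(\eta_1)&a\,\nabla\psi(\eta_1)^T\\ \nabla\psi(\eta_1)\,a^T&\operatorname{Hess}\varphi(\eta_1)\end{pmatrix}.$$
The matrix $Q(\eta_1)$ is block diagonal. Its block on $A$ is diagonal and invertible. Its block on $B\cup F$ is an arbitrary symmetric matrix with zero $B\times B$ corner, and can be made invertible because $h\le v$.

Choose the free complex numbers $a_k$ so that $a^TQ(\eta_1)^{-1}a=0$. The Schur complement is then $\operatorname{Hess}\varphi(\eta_1)$, which is nonsingular. □

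### 6.2 The inductive step

**Lemma 14.** *Assume Theorem 7 for cubics in $j$ variables. Given integers $K,s,h$, put*
$$r=N(n,3)-Kn,\quad\tau=N(j,3)-sj-h,\quad t=K-s-4,\quad v=j-t .$$
*Suppose that $0\le h\le t$, $v\ge1$ and $s\ge j+1$. With $w,b$ as in Lemma 13, suppose that $b\le s$ or $b+s<w$.*

*(a) If $r\le\tau\le0$, some configuration of $K$ points is full.*

*(b) If $0\le\tau<r$ and $h\le v$, some configuration of $K$ points is regular.*

*Proof.* Since $N(n,3)-N(j,3)=(n+1)^2$, we have $w-2s=r-\tau$. Let $L_\varepsilon$ be the solution space of the following configuration:

- $s$ general points $(\xi_i,0)$;
- the four points $(0,\eta_i)$;
- the points $(e_k,\lambda_k)$ for $k\in A$;
- the points at infinity $(e_k,\varepsilon\lambda_k)$ for $k\in B$.

For $f\in L_\varepsilon$, the restriction $g=f(\cdot,0)$ lies in the space $L'$ of cubics in $j$ variables that are critical at the $\xi_i$. By hypothesis, $\dim L'=\max\{0,\tau+h\}$.

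A member of $L'$ with $g_{[3]}=0$ is zero, because its gradient is affine and vanishes at $j+1$ general points. So requiring $g_{[3]}$ to vanish at $h$ general vectors cuts $L'$ down to dimension $\tau^+=\max\{0,\tau\}$. By a linear change of the $\xi_i$, we may take these vectors to be the $e_k$ with $k\in B$.

Fix a subspace $\Gamma\subseteq L'$ of codimension $\tau^+$ on which $g\mapsto(g_{[3]}(e_k))_{k\in B}$ is injective. Put
$$Z_\varepsilon=\{f\in L_\varepsilon: f(\cdot,0)\in\Gamma\}.$$
Along a suitable sequence $\varepsilon\to0$, these spaces have constant dimension and converge to a space $Z_0$. We claim that
$$Z_0\subseteq W(\xi):=\{f\in W:\nabla_yf(\xi_i,0)=0\text{ for all }i\}. \tag{3}$$

Let $f^\varepsilon\in Z_\varepsilon$ converge to $f$, and let $g^\varepsilon=f^\varepsilon(\cdot,0)$. Write
$$f^\varepsilon_{[3]}=g^\varepsilon_{[3]}(x)+\sum_{k,l}Q^\varepsilon_{kl}(y)x_kx_l+O(|y|^2),$$
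with $Q^\varepsilon_{kl}$ linear. For $k\in B$, the gradient of this form vanishes at $(e_k,\varepsilon\lambda_k)$. By Euler's identity, so does the form itself.

The $y$-derivatives give $Q^\varepsilon_{kk}=O(\varepsilon)$. The value then gives
$$g^\varepsilon_{[3]}(e_k)=-\varepsilon Q^\varepsilon_{kk}(\lambda_k)+O(\varepsilon^2)=O(\varepsilon^2).$$
By the choice of $\Gamma$, it follows that $g^\varepsilon=O(\varepsilon^2)$. The $x_l$-derivative now gives $2\varepsilon Q^\varepsilon_{kl}(\lambda_k)=O(\varepsilon^2)$. Hence $f$ vanishes on $y=0$ and satisfies (2). The conditions at the finite points pass to the limit, which proves (3).

In case (a), Lemmas 12 and 13 give $W(\xi)=0$. So $L_\varepsilon=Z_\varepsilon=0$.

In case (b), they give $\dim W(\xi)=r-\tau$. Since $\dim Z_\varepsilon\ge\dim L_\varepsilon-\tau\ge r-\tau$, we conclude that $Z_0=W(\xi)$ and $\dim L_\varepsilon=r$. By the dominance in Lemma 4(a) and the last claim of Lemma 13, some member of $W(\xi)$ has nonsingular Hessian at $(0,\eta_1)$. The same then holds in $L_\varepsilon$ for small $\varepsilon$. □

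*Proof of Theorem 7 for $\ell=3$.* Put $\kappa(n)=N(n,3)/n=(n^2+6n+11)/6$. For $n\equiv0,1,\dots,5\pmod 6$, its fractional part is $\frac56,0,\frac12,\frac13,\frac12,0$ respectively. Also $\kappa(n)-\kappa(j)=(2n+4)/3$.

We apply Lemma 14 with $K=\kappa(n)-r/n$ and $s=\kappa(j)-(h+\tau)/j$, using the following values.

| Goal | $n\bmod6$ | $r$ | $h$ | $\tau$ | $3t$ | $3v$ |
|---|---|---|---|---|---|---|
| full | 0 | $-n/6$ | $j/2$ | $0$ | $2n-6$ | $n$ |
| full | 1 | $0$ | $0$ | $0$ | $2n-8$ | $n+2$ |
| full | 2 | $-n/2$ | $0$ | $-j/6$ | $2n-7$ | $n+1$ |
| full | 3 | $-2n/3$ | $0$ | $0$ | $2n-6$ | $n$ |
| full | 4 | $-n/2$ | $0$ | $-j/2$ | $2n-8$ | $n+2$ |
| full | 5 | $0$ | $j/3$ | $0$ | $2n-7$ | $n+1$ |
| regular | 0 | $5n/6$ | $0$ | $j/2$ | $2n-9$ | $n+3$ |
| regular | 1 | $n$ | $0$ | $0$ | $2n-11$ | $n+5$ |
| regular | 2 | $n/2$ | $j/3$ | $j/2$ | $2n-7$ | $n+1$ |
| regular | 3 | $n/3$ | $0$ | $0$ | $2n-9$ | $n+3$ |
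| regular | 4 | $n/2$ | $0$ | $j/2$ | $2n-8$ | $n+2$ |
| regular | 5 | $n$ | $0$ | $j/3$ | $2n-10$ | $n+4$ |

The first six rows have $K=\lceil\kappa(n)\rceil$, and the last six have $K=\lceil\kappa(n)\rceil-1$. In every row, $s$ is an integer and $s\ge\lfloor\kappa(j)\rfloor\ge j+1$. The conditions on $r,\tau,h,t,v$ can be read from the table for $n\ge4$.

It remains to check that $b\le s$ or $b+s<w$. If $t\ge1$, then
$$w-2b=1-h+v(t-1)\ge t-h\ge0,$$
and $b\le w/2$ implies one of the two inequalities. There are three cases with $t=0$:

- Fullness for $n=4$ has $b=s=5$.
- Regularity for $n=5$ has $b+s=15<16=w$.
- Regularity for $n=4$ is proved directly in Lemma 19. □

## 7 Identifiability with Longer Documents

Let $\ell\ge4$ and $n\ge2$, and assume Theorem 7 in degree $\ell-1$. Points at infinity constrain only the top-degree part of a polynomial, where Theorem 3 applies. Finite points will constrain the lower-degree part. One further point is shared between the two.

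Write
$$\binom{n+\ell-1}{\ell}=kn+w,\qquad N(n,\ell-1)=k'n+u,\qquad 1\le w,u\le n .$$
Then $N=(k+k')n+w+u$ and $k'\ge4$. Let $W$ now denote the forms of degree $\ell$ whose gradient vanishes at $k$ general points. Let $\rho$ be the rank of $F\mapsto\nabla F(z)$ on $W$, for general $z$.

By Theorem 3, $\dim W=w$. Moreover $\rho=w$, except that $\rho=w-1$ when $\ell=4$ and $n\in\{3,4,5\}$. In all cases $\rho\ge1$.

**Lemma 15.** *Let $1\le s\le k'$, and put $\rho'=\min\{n,\,N(n,\ell-1)-sn\}$. Some configuration of $k+s+1$ points imposes at least $(k+s)n+\min\{n,\rho+\rho'\}$ independent conditions on $P_\ell$. If $\rho+\rho'>n$, it can be chosen regular.*

*Proof.* Take general finite points $p_1,\dots,p_s$, with solution space $U\subseteq P_{\ell-1}$. Their conditions are independent on $P_{\ell-1}$. So each form $F$ of degree $\ell$ has a lift $\widetilde F\in F+P_{\ell-1}$ that is critical at these points, and we choose it linear in $F$.

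Adding the $k$ points at infinity gives the solution space $U\oplus\widetilde W$, of dimension $N-(k+s)n$. By moving those $k$ points, we may replace $W$ with $W\circ g$ for any $g\in GL_n$.

By Observation 6, some $f\in U$ has $f_{[\ell-1]}\ne0$ and nonsingular Hessian at $p_1$. Take a general $z$, and put $\beta=\nabla f_{[\ell-1]}(z)$. Euler's identity gives $\beta\cdot z\ne0$. By the inductive hypothesis for $s+1$ points, the space of gradients $\nabla U(z/\varepsilon)$ has dimension $\rho'$ for all but finitely many $\varepsilon$.

Choose $F_1,\dots,F_\rho\in W$ with independent gradients at $z$ and with $\nabla F_1(z)\cdot z=\beta\cdot z$. Compose them, and $W$, with the invertible map
$$I+\frac{z\,(\beta-\nabla F_1(z))^T}{\beta\cdot z},$$
which fixes $z$. We may then assume that $\nabla F_1(z)=\beta$.

The map $\Psi(g)=(\nabla(F_i\circ g)(z))_{i\le\rho}$ is a submersion at the identity. Indeed, its derivative is
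$$X\mapsto\big(X^T\nabla F_i(z)+\operatorname{Hess}F_i(z)\,Xz\big)_{i\le\rho}.$$
The dot products of these vectors with $z$ are $\ell\,\nabla F_i(z)\cdot Xz$, which can be prescribed arbitrarily. The matrices with $Xz=0$ produce all tuples of vectors orthogonal to $z$.

Now put
$$\Psi_\varepsilon(g)=\big(\varepsilon^{\ell-1}\nabla\widetilde{F_i\circ g}\,(z/\varepsilon)\big)_{i\le\rho}.$$
This is polynomial in $(g,\varepsilon)$ and equals $\Psi$ at $\varepsilon=0$. So for all small $\varepsilon$, it maps a fixed bounded neighborhood of $I$ onto a set containing a fixed neighborhood of $\Psi(I)$.

We take $z/\varepsilon$ as the last point. Choose $g$ so that the $\rho$ vectors $\Psi_\varepsilon(g)$ are general. Together with $\nabla U(z/\varepsilon)$, they span a space of dimension $\min\{n,\rho+\rho'\}$. This proves the first claim.

If $\rho+\rho'>n$, choose instead the first vector equal to $\varepsilon^{\ell-2}\nabla f(z/\varepsilon)$, which tends to $\beta$. Keep the other $\rho-1$ vectors general. The span is still $\mathbf C^n$, so all the conditions are independent. The polynomial $f-\varepsilon\,\widetilde{F_1\circ g}$ satisfies them, and its Hessian at $p_1$ is nonsingular for small $\varepsilon$. □

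*Proof of Theorem 7 for $\ell\ge4$.* Suppose first that $\rho=w$.

If $w+u\le n$, then $\lceil N/n\rceil=k+k'+1$. Lemma 15 gives fullness with $s=k'$, and regularity with $s=k'-1$.

If $w+u>n$, then $\lceil N/n\rceil=k+k'+2$. Lemma 15 gives regularity with $s=k'$. For fullness, $k+1$ general points at infinity force $f_{[\ell]}=0$, and $k'+1$ general finite points then force $f=0$.

There remain $\ell=4$ and $n\in\{3,4,5\}$. The case $n=3$ is in Lemma 18. For $n=4$, Lemma 20 gives regularity for $17$ points. The solution space is then a line, so $18$ points are full. For $n=5$ we have $\rho=4$ and $u=5$, so Lemma 15 gives regularity for $24$ points. Lemma 20 gives fullness for $25$. □

With Appendix A, this completes the proofs of Theorems 7 and 1.

## 8 Two Consequences

**Corollary 16 (Multisymmetric Polynomials).** *Let $\ell\ge3$. The power sums $\sum_{i\le K}p_i^a$, with $1\le|a|\le\ell$, have transcendence degree $\min\{Kn,N\}$ on $(\mathbf C^n)^K$. They generate the field of $S_K$-invariant rational functions if and only if $Kn<N$ or $\ell\ge K$.*

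*Proof.* Take uniform weights. The transcendence degree is the general rank of $d\Phi$, which Theorem 7 gives. Over $\mathbf C$, invariants generate the invariant field exactly when they separate general orbits. The proof of Corollary 9 shows that they do under the stated conditions. Otherwise, Section 5 gives a Zariski-dense set of tuples with twins. □

For $\ell=3$, the first statement proves [12, Conjecture IV.5]. In the terminology of [5], it also says that the generic monic rank of forms of degree $\ell\ge3$ in $n+1$ variables is $\lceil N/n\rceil$.

The threshold extends beyond Dirichlet priors. Let the proportions $\vartheta$ of a document have any known exchangeable law, and let $\pi_i=\sum_kx_k^i$. For $i\le K$, the symmetric polynomial $\mathbf E(\sum_k\vartheta_kx_k)^i$ is uniquely $c_i\pi_i$ plus a polynomial in $\pi_1,\dots,\pi_{i-1}$.

**Corollary 17 (Exchangeable Admixtures).** *If $c_i\ne0$ for all $i\le\min\{\ell,K\}$, then topics with a positive joint density are identifiable with probability one if and only if (i) holds or $\ell\ge K$.*

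*Proof.* Substitute $x_k=u\cdot p_k$. The document distribution is equivalent to the polynomials $\mathbf E(\sum_k\vartheta_kx_k)^i$ in $u$, for $i\le\ell$. These are functions of $\pi_1,\dots,\pi_{\min\{\ell,K\}}$, and determine them recursively. Those power sums are in turn equivalent to $\Phi(p)$ with uniform weights. So the symmetric case of Theorem 1 applies. □

## A The Small Cases

**Lemma 18.** *Theorem 7 holds for $(n,\ell)=(2,3),(3,3),(3,4)$.*

*Proof.* Here $N=Kn+1$ with $K=4,6,11$ respectively. It suffices to prove regularity for this $K$, since one more general point removes a one-dimensional solution space. Apply Lemma 4 to the space of gradients, and suppose that (b) holds.

By symmetry, the values $f(p_i)$ of a general pair are either all equal or pairwise distinct. If they are equal, homogenizing $f-f(p_1)$ gives a nonzero form in $n+1$ variables that is singular at $K$ general points. Theorem 3 rules this out.

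Suppose they are distinct. Since $f$ is constant on each component of its critical set, that set has $K$ disjoint components of positive dimension, with distinct values of $f$. Its intersection with a general hyperplane therefore has at least $K$ components.

By Bézout's inequality [14], a subset of $\mathbf C^{n-1}$ defined by equations of degree at most $\ell-1$ has at most $(\ell-1)^{n-1}$ irreducible components. This bound is $2,4,9$ respectively, a contradiction. So (a) holds, and the configuration is regular. □

**Lemma 19.** *For $(n,\ell)=(4,3)$, some configuration of eight points is regular.*

*Proof.* With the notation of Section 6.1, take the points $(\eta_i,0)$ and $(0,\eta_i)$. We have $\dim L\ge34-32=2$. The restriction of any member of $L$ to $y=0$ is a multiple of $\varphi(x)$.

A member with zero restriction has the form (1). Its part linear in $y$ is
$$\varphi_{[1]}(y)\big(c+S'(x)\big)+\psi_{[1]}(y)\big(a\cdot x+S(x)\big),$$
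for quadratic forms $S$ and $S'$. Both brackets vanish at the four general points $\eta_i$. So the first is zero and the second is a multiple of $\psi(x)$. The member is therefore a multiple of
$$f=\psi_{[1]}(x)\psi_{[1]}(y)+\psi_{[1]}(x)\psi_{[2]}(y)+\psi_{[2]}(x)\psi_{[1]}(y).$$
Hence $\dim L=2$. Exchanging $x$ and $y$, we find $\hat f\in L$ with $\hat f(0,y)=\varphi(y)$.

Put $H=\operatorname{Hess}\psi$ and $a=\nabla\psi(0)$. The conic is general, so $H$ is invertible, $a^TH^{-1}a\ne0$ and $\psi_{[1]}(\eta_1)\ne0$. The Hessian of $f$ at $(0,\eta_1)$ is
$$\begin{pmatrix}\psi_{[1]}(\eta_1)H&a\,\nabla\psi(\eta_1)^T\\ \nabla\psi(\eta_1)\,a^T&0\end{pmatrix}.$$
Its kernel is spanned by $(0,\zeta)$, where $\zeta$ is tangent to the conic at $\eta_1$. This direction is general because the origin is, so $\zeta^T\operatorname{Hess}\varphi(\eta_1)\zeta\ne0$. Therefore $f+\varepsilon\hat f$ has nonsingular Hessian at $(0,\eta_1)$ for small $\varepsilon\ne0$. □

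**Lemma 20.** *Let $\ell=4$. For $n=4$, some configuration of $17$ points is regular. For $n=5$, some configuration of $25$ points is full.*

*Proof.* Put $(s,k)=(8,8)$ for $n=4$, and $(s,k)=(11,13)$ for $n=5$. Take general finite points $p_1,\dots,p_s$ and a general quadratic form $Q$. Let $Y$ be the space of members of $\mathbf CQ^2+P_3$ that are critical at these points. By Section 6, it has dimension $3$ and $1$ respectively.

*Step 1: no nonzero $f\in Y$ has $f_{[3]}$ divisible by $Q$.* Such an $f$ has the form $cQ^2+Q\omega+q$, with $\omega$ a linear form and $q\in P_2$. We must show that the gradient conditions are injective in $(c,\omega,q)$. This is an open condition on $Q$, so it suffices to check it at $Q=x_1^2$.

There, for $i\ge2$, the derivative $\partial_if$ lies in the span of $1,x_1,\dots,x_n,x_1^2$. It vanishes at $s\ge n+2$ general points, so it is zero. Thus $f$ depends on $x_1$ alone. Its derivative has at least four roots, so $f=0$.

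*Step 2: a limit of the conditions.* Take $k$ general points at infinity on the cone $Q=0$, and one more general point $z$ on the cone. Since $k+1=\binom{n+1}2-1$, these are $k+1$ general points of $\mathbf C^n$.

Let $Q'$ be a second quadratic form through the first $k$ points; it has $Q'(z)\ne0$. Let $W$ be the space of quartic forms singular at those $k$ points. It contains $Q^2$, $QQ'$ and $Q'^2$. By Theorem 3, the gradient at $z$ has kernel $\mathbf CQ^2$ on $W$, and its image $A$ has dimension $2$ and $4$ respectively. The form $QQ'$ shows that $\nabla Q(z)\in A$.

Take $z/\varepsilon$ as the last point. On polynomials with $f_{[4]}\in W$, it imposes
$$\nabla f_{[4]}(z)+\varepsilon\nabla f_{[3]}(z)+O(\varepsilon^2)=0 .$$
Split these $n$ equations into their component in $A$ and their class modulo $A$, and divide the latter by $\varepsilon$. As $\varepsilon\to0$ they tend to the conditions $f_{[4]}\in\mathbf CQ^2$ and $\nabla f_{[3]}(z)\in A$. Put
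$$Y_0=\{f\in Y:\nabla f_{[3]}(z)\in A\}.$$
By semicontinuity, it suffices to show that $Y_0=0$ for $n=5$, and that for $n=4$ it is spanned by a polynomial with nonsingular Hessian at $p_1$.

*Step 3: $n=5$.* Write $A=\zeta^\perp$. The functional $F\mapsto\zeta\cdot\nabla F(z)$ on cubic forms is nonzero and vanishes on the multiples of $Q$. Cubic forms modulo $Q$ are the harmonic cubics, an irreducible representation of the orthogonal group of $Q$.

By Step 1, some translate of this functional is nonzero on the cubic part of a generator of $Y$. Moving the $k+1$ points by the corresponding orthogonal map leaves $Y$ unchanged and gives $Y_0=0$.

*Step 4: $n=4$.* By Step 1, the forms $f_{[3]}$ with $f\in Y$ cut a net of curves on the quadric surface $Q=0$. By Section 6 and Observation 6, $Y$ contains a general cubic polynomial, with nonsingular Hessian at $p_1$. So a general curve of the net is smooth, and hence irreducible.

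The three forms spanning the net are algebraically independent on the cone. Otherwise the net would map the surface onto a plane curve of degree at least two, and its general member would be reducible. By the Jacobian criterion, $f\mapsto\nabla f_{[3]}(z)$ is therefore an isomorphism from $Y$ to $\mathbf C^4/\mathbf C\nabla Q(z)$.

Finally, $A$ is spanned by $\nabla Q(z)$ and $\nabla Q'(z)$, and $Q'$ is general modulo $Q$. So $Y_0$ is a general line of $Y$, and its generator has nonsingular Hessian at $p_1$. □
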